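\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\lambda}

\begin{document}

\title{Probability of a flat histogram at the bursting transition\\ of a linear self-exciting process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The histogram that is optimal on average for a linear self-exciting process ceases to be flat when the excitability $\alpha$ passes $\alpha_c=1-1/\sqrt2$. We ask how likely the histogram optimized on one record of length $T$ is to be flat. For equal bins chosen by the Shimazaki--Shinomoto rule and a nonnegative excitation profile of finite mean, we prove that this probability is $\exp[-(1/48+o(1))\ln^2T]$ at $\alpha_c$, and that its infinite-$T$ limit vanishes as $\exp[-(3/16+o(1))\ln^2(\alpha_c-\alpha)]$ when $\alpha$ increases to $\alpha_c$. Both are cases of one formula, valid as $T\to\infty$ and $\alpha\to\alpha_c$ with $\alpha-\alpha_c\le T^{-1/3+o(1)}$. The decay is faster than any power because grids with neighboring numbers of bins are misaligned. Corresponding formulas hold for power-law profiles with tail exponent in $(0,1)$, and for a single agent in a finite stable network.
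\end{abstract}
\maketitle

A series of events is self-exciting when each event raises the chance of further ones. The standard model is the Hawkes process~\cite{Hawkes71}, in which one event directly causes $\alpha$ others on average. Onaga and Shinomoto~\cite{Onaga14} asked when such a series looks bursty, in the sense that its best time histogram has a finite bin size~\cite{Koyama04}. They found the threshold $\alpha_c=1-1/\sqrt2$, whatever the temporal profile of the excitation, and carried the criterion over to networks~\cite{Onaga14,Onaga16}.

This threshold concerns the cost of a histogram averaged over realizations. An observer has a single record, and minimizes a cost computed from it~\cite{Shimazaki07,Rudemo82}, as in the simulations of Ref.~\cite{Onaga14}. The verdict is then random. What is the probability $P_T(\alpha)$ that a record of length $T$ is declared flat, when $\alpha$ is near $\alpha_c$?

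In the language of model selection, $\alpha_c$ is the point where the penalty in the cost becomes the minimal penalty of Birg\'e and Massart~\cite{Birge07,Arlot}. That theory locates a jump in the selected dimension for independent data, but does not give the probability of selecting the smallest model. This probability is known for nested models that grow by one dimension at a time~\cite{Woodroofe82}. There it is the probability that a random walk stays negative, and it vanishes like a power of the distance to the threshold. Histograms with $m$ and $m+1$ equal bins are not nested, and we know of no earlier determination of the near-critical probability for them, even for Gaussian white noise.

Here we show that the answer is not a power law. For a nonnegative profile of finite mean,
\begin{equation}
-\ln P_T(\alpha)\simeq\frac{3}{16}\ln^2\!\left[(\alpha_c-\alpha)_++T^{-1/3}\right]+\frac{16\sqrt2}{9\kappa}\,(\alpha-\alpha_c)_+^3\,T
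\label{main}
\end{equation}
as $T\to\infty$ and $\alpha\to\alpha_c$ with $\alpha-\alpha_c\le T^{-1/3+o(1)}$. The sign $\simeq$ means that the ratio tends to one, $x_\pm=\max(\pm x,0)$, and the time constant $\kappa$ is given in Eq.~(\ref{kappa}).

The reason is that one third of the variance of the cost is renewed each time the number of bins increases by one. The flat histogram must beat all of these nearly independent competitors, so the slowly varying part of the cost must be displaced on every scale at once. This is the mechanism known for interfaces as entropic repulsion~\cite{Repulsion}, and we borrow from that subject the use of a test functional for one bound and a change of measure for the other. The proof does not treat the events as Poisson given a hidden rate, a representation that in general does not exist~\cite{Cox26}.

\bigskip

We consider the stationary process with rate
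\begin{equation}
\lambda(t)=\rho+\alpha\sum_{t_k<t}f(t-t_k),
\end{equation}
where $\rho>0$, $0<\alpha<1$, and $f$ is the probability density of a delay $\tau>0$. We keep $\rho$ and $f$ fixed, and assume that either
\begin{equation}
\E\tau<\infty\quad(\text{we then put }\theta=1),\qquad\text{or}\qquad \Prob(\tau>t)\simeq c_f\,t^{-\theta}\quad(0<\theta<1,\ c_f>0).
\label{kernel}
\end{equation}
The mean rate is $\lb=\rho/(1-\alpha)$. Put $F=(1-\alpha)^{-2}$ and $\eps=F-2$, so that $\eps\simeq4\sqrt2\,(\alpha-\alpha_c)$ near $\alpha_c$. The letters $C,c$ denote positive constants that may change from line to line and are uniform for $\alpha$ in compact subsets of $(0,1)$.

We use two classical facts. The first is the cluster representation~\cite{Oakes74}: immigrants arrive as a Poisson process of rate $\rho$, each starts an independent branching tree with Poisson($\alpha$) offspring, and the edges carry independent copies of $\tau$. The size $Y$ of a tree has an exponential moment, and $\rho\,\E Y^2=\lb F$. The second is that the spectrum is $\lb|1-\alpha\tilde f_\omega|^{-2}$~\cite{Hawkes71}. For $N(g)=\sum_kg(t_k)$ this reads
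\begin{equation}
\Var N(g)=\lb\iint g(t)g(t+s)\,dt\,\mu(ds),\qquad \mu=\sum_{j,k\ge0}\alpha^{j+k}\,\mathrm{Law}(S_j-S_k'),
\label{mu}
\end{equation}
where $S_j$ and $S_k'$ are independent sums of $j$ and $k$ independent delays. The measure $\mu$ has mass $F$ and a unit atom at zero. The count in a bin of size $\Delta$ therefore has variance $\lb\Delta[F-D(\Delta)]$, where
\[
D(\Delta)=\int\min(1,|s|/\Delta)\,\mu(ds)
\]
is nonincreasing and $F-D(\Delta)\to1$ as $\Delta\to0$.

Since $\E\min(1,|S_j-S_k'|/\Delta)\le(j+k)\E\min(1,\tau/\Delta)$, we have $c\le\Delta^\theta D(\Delta)\le C$ for $\Delta\ge1$. By dominated convergence, $\Delta^\theta D(\Delta)\to\kappa$ as $\Delta\to\infty$ and $\alpha\to\alpha_c$, where
\begin{equation}
\kappa=\sum_{j,k}\alpha_c^{j+k}\,\E|S_j-S_k'|\quad(\theta=1),\qquad \kappa=\frac{c_f}{1-\theta}\sum_{j,k}(j+k)\,\alpha_c^{j+k}\quad(\theta<1).
\label{kappa}
\end{equation}
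The second case uses the additivity of power-law tails, $\Prob(|S_j-S_k'|>t)\simeq(j+k)c_ft^{-\theta}$~\cite{Feller71}. For an exponential profile, $\kappa=\sqrt2\,\E\tau$.

Divide $(0,T]$ into $m$ bins of size $\Delta=T/m$, with counts $K_1,\dots,K_m$, total $N_T$, and mean $\bar K=N_T/m$. The rule of Ref.~\cite{Shimazaki07} minimizes
\begin{equation}
\frac1{\Delta^2}\left[2\bar K-\frac1m\sum_i(K_i-\bar K)^2\right].
\label{cost}
\end{equation}
Up to an additive constant the mean of this cost is $(\lb/T)\,m[D(T/m)-\eps]$, which recovers the threshold $\eps=0$. We define $P_T(\alpha)$ as the probability that $m=1$ minimizes (\ref{cost}) among all $m\ge1$. Let $x\in\mathbb R^m$ have coordinates $x_i=(K_i-\lb\Delta)/\sqrt{\lb F\Delta}$, and let $Q_m=|x|^2$. Then $\E Q_m=m[1-D(T/m)/F]$, and the histogram is flat exactly when
\begin{equation}
Q_m-Q_1\le\frac2F\,\frac{N_T}{\lb T}\,(m-1)\qquad\text{for all }m\ge2.
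\label{flat}
\end{equation}

\bigskip

Firstly, we replace the events by Gaussian noise. An ordinary central limit theorem does not suffice, because the event (\ref{flat}) is rare and involves a growing number of grids. Let $\xi$ be standard white noise on $(0,T]$, and let $\mathsf P_m$ be the orthogonal projection onto functions constant on each of the $m$ bins. For a symmetric operator $A$ of finite rank write $[A]=\langle\xi,A\xi\rangle-\tr A$, and set
\[
\Pi_m=\mathsf P_m-\mathsf P_1,\qquad R_m=[\Pi_m].
\]
Each $R_m$ is a centered $\chi^2$ variable with $m-1$ degrees of freedom. Their joint law does not depend on $T$.

\medskip\noindent{\bf Lemma 1.} {\it Let $\alpha$ lie in a compact subset of $(0,1)$, with $\eps\le T^{-\theta/5}$. There is $c>0$ such that, for large $T$,
\[
\Prob(\mathcal E^-)-e^{-T^c}\le P_T(\alpha)\le\Prob(\mathcal E^+)+e^{-T^c},
\]
where $\mathcal E^\pm$ is the event that $R_m\le\beta_m^\pm$ for all $2\le m\le T^{0.9}$, and}
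\begin{equation}
\beta_m^\pm=\frac{-\eps(m-1)+mD(T/m)-D(T)}{F}\pm T^{-c}\sqrt m .
\label{barrier}
\end{equation}

\noindent{\it Proof.} We start with a moment bound. Let $(u_b,v_b)$ be independent pairs of centered random vectors in $\mathbb R^m$. Suppose that the covariance matrices of $u=\sum u_b$ and $v=\sum v_b$ have norms at most $\sigma^2$ and $4$, and put $h_p^p=\sum_b\E(|u_b|+|v_b|)^p$. Then, for $p\ge2$,
\begin{equation}
\big\|\langle u,v\rangle-\E\langle u,v\rangle\big\|_p\le Cp\,(h_4^2+h_{2p}^2)+Cp^2\sqrt m\,(\sigma+h_p)(1+h_p).
\label{bilinear}
\end{equation}
To see this, recall Rosenthal's inequality~\cite{Johnson85} for independent centered variables,
\[
\Big\|\sum Z_b\Big\|_p\le Cp\Big[\Big(\sum\E Z_b^2\Big)^{1/2}+\Big(\sum\E|Z_b|^p\Big)^{1/p}\Big].
\]
Applied to the centered terms $\langle u_b,v_b\rangle$, it gives the first term of (\ref{bilinear}). The sum over $b\ne b'$ is four times the average of $\langle\sum_{b\in B}u_b,\sum_{b\notin B}v_b\rangle$ over a uniformly random set $B$. For fixed $B$ the two factors are independent. Given that the second equals $y$, the $L^p$ norm of the product is at most $Cp(\sigma+h_p)|y|$. Each coordinate of the second factor has $L^p$ norm at most $Cp(1+h_p)$. This proves (\ref{bilinear}) for finite sums, and infinite sums follow by Fatou's lemma.

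Cut the whole time axis into cells $J_b$ of integer length $\ell$. Let $n_b$ count the events in $(0,T]$ whose immigrant lies in $J_b$. For a small constant $a_0$, the exponential formula for Poisson processes gives $\E e^{a_0n_b/\ell}=e^{\gamma_b}$, with
\[
\gamma_b\le\rho a_0\E(Ye^{a_0Y})\le C,\qquad \sum_b\gamma_b\le\rho(a_0/\ell)\,T\,\E(Ye^{a_0Y})\le CT.
\]
Hence $\sum_b\E n_b^p\le T(Cp\ell)^p$ for integers $p\ge1$. The vector $x$ is a sum of independent centered contributions from the cells, of norm at most $C(n_b+\E n_b)/\sqrt\Delta$. Let $x^\circ$ consist of the integrals of $\xi$ over the bins, divided by $\sqrt\Delta$. It receives Gaussian contributions of mean square at most $\ell/\Delta$ from at most $T+1$ cells. In both applications below we therefore have
\begin{equation}
h_p\le Cp\,\ell\,T^{1/p}/\sqrt\Delta,\qquad\text{and in particular}\quad h_4^2\le C\ell^2\sqrt{m/\Delta}.
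\label{hp}
\end{equation}
Call an event overwhelming if it fails with probability at most $e^{-T^c}$ for some $c>0$.

{\it Fine grids.} Fix a small $\Delta_0>0$. Take $u=v=x$, $\ell=1$, and $p=\lceil T^c\rceil$ with $c$ small. By (\ref{mu}) we may take $\sigma=1$, so $\|Q_m-\E Q_m\|_p\le Cp^4\sqrt m$ when $\Delta\ge\Delta_0$. Markov's inequality shows that, overwhelmingly,
\begin{equation}
|Q_m-\E Q_m|\le T^{0.01}\sqrt m\quad(m\le T/\Delta_0),\qquad N_T=\lb T\,[1+O(T^{-0.49})].
\label{crude}
\end{equation}
The second estimate is the case $m=1$ of the first. For $T^{0.9}<m\le T/\Delta_0$ we have $D(T/m)\ge cT^{-\theta/10}\gg\eps_++T^{-0.44}$, so (\ref{crude}) implies the inequality in (\ref{flat}).

For $m>T/\Delta_0$, note that this inequality holds whenever $N_T\ge2$ and $\sum_iK_i(K_i-1)\le N_T$. Cover $(0,T]$ by two grids of mesh $2\Delta_0$, shifted from each other by $\Delta_0$. Two events that share one of the $m$ bins also share a bin in one of these grids. By stationarity and (\ref{crude}), the sum $\sum K_i(K_i-1)$ for each of the two grids is overwhelmingly
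\[
\lb T\,[\,2\lb\Delta_0+F-D(2\Delta_0)-1+o(1)\,].
\]
This is below $\lb T/4$ if $\Delta_0$ is small enough. Thus all the conditions with $m>T^{0.9}$ hold overwhelmingly.

{\it Coarse grids.} Now let $m\le T^{0.9}$ and $\ell=\lceil T^{0.01}\rceil$. Let $N'$ be the process obtained by moving each event to the time of its immigrant, and let a tilde denote centering followed by division by $\sqrt{\lb F}$. Then $\tilde N'$ has independent increments and the covariance of white noise. Each $\tilde N'(J_b)$ is a sum of $\ell$ independent, identically distributed standardized variables with bounded fourth moment. Skorokhod embedding realizes it as a Brownian motion stopped at a time of mean $\ell$ and variance $O(\ell)$. We can therefore couple it to a Gaussian variable $\xi(J_b)$ of variance $\ell$ so that
\[
\E[\tilde N'(J_b)-\xi(J_b)]^2\le C\sqrt\ell .
\]
Do this independently in each cell, and complete $\xi$ to a white noise with independent Brownian bridges. The coupling does not depend on $m$.

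Take $u=x-x^\circ$ and $v=x+x^\circ$, so that $\langle u,v\rangle=Q_m-|x^\circ|^2$. For a unit vector $y$ we have $\langle u,y\rangle=\tilde N(g)-\xi(g)$, where $g$ equals $y_i/\sqrt\Delta$ on bin $i$ and zero outside $(0,T]$. It satisfies
\[
\int[g(t+s)-g(t)]^2dt\le4\min(1,|s|/\Delta).
\]
If $\bar g$ is the average of $g$ over each cell, it follows that $\int(g-\bar g)^2\le2\ell/\Delta$. Write
\[
\langle u,y\rangle=(\tilde N-\tilde N')(g)+(\tilde N'-\xi)(g-\bar g)+(\tilde N'-\xi)(\bar g).
\]
The last two terms have variances at most $C\ell/\Delta$ and $C/\sqrt\ell$. For the first, let $s$ run over the event times of a cluster, measured from its immigrant. Each is a sum of at most $Y$ delays, so the Cauchy--Schwarz inequality bounds the variance by
\begin{equation}
C\int\E\Big(\sum_s[g(t+s)-g(t)]\Big)^2dt\le C\,\E Y^3\;\E\min(1,\tau/\Delta)\le C\Delta^{-\theta}.
\label{collapse}
\end{equation}
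Hence $\sigma^2\le CT^{-\theta/200}$. Insert this and (\ref{hp}) into (\ref{bilinear}), with $p=\lceil T^c\rceil$ and $c$ small. Markov's inequality gives, overwhelmingly,
\[
\big|Q_m-\E Q_m-[\mathsf P_m]\big|\le T^{-c}\sqrt m\qquad\text{for all }m\le T^{0.9}.
\]
By (\ref{crude}), replacing $N_T$ with $\lb T$ in (\ref{flat}) causes an error $O(T^{-0.04}\sqrt m)$. Substituting $\E Q_m$ and decreasing $c$ gives the lemma. \hfill$\square$

\bigskip

Secondly, we study the sequence $R_m$, whose covariance is $2\tr\Pi_m\Pi_n$. Let $m\le n$ and $d=\gcd(m,n)$. A bin of the finer grid contributes $(m/n)[1-2u(1-u)]$ to $\tr\mathsf P_m\mathsf P_n$ if the coarser grid cuts it at relative position $u$, and $m/n$ if it is uncut. The $m$ left endpoints of the coarser bins take each relative position $0,d/m,\dots,1-d/m$ exactly $d$ times, so the values $2u(1-u)$ sum to $(m^2-d^2)/(3m)$. Thus, for all $m$ and $n$,
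\begin{equation}
\tr\Pi_m\Pi_n=\Gamma(m,n)+\frac{\gcd(m,n)^2}{3\max(m,n)}-1,
\label{trace}
\end{equation}
where
\begin{equation}
\Gamma(x,y)=\min(x,y)-\frac{\min(x,y)^2}{3\max(x,y)}=2\int_0^\infty\Big(1-\frac sx\Big)_+\Big(1-\frac sy\Big)_+ds .
\label{gamma}
\end{equation}
The trace lies between $0$ and $\min(m,n)$. The function $\Gamma$ is Lipschitz, increasing in each variable, and homogeneous of degree one. Since $\Gamma(m,m)=2m/3$, the arithmetic term carries asymptotically one third of the variance.

We need two standard Gaussian estimates~\cite{Concentration}. With $\|A\|$ the operator norm, and for $x>0$,
\begin{equation}
\Prob\Big([A]>2\sqrt{x\tr A^2}+2x\|A\|\Big)\le e^{-x},\qquad
\Prob([A]\le-x)\le e^{-x^2/(4\tr A^2)}\quad\text{if }A\ge0 .
\label{tails}
\end{equation}
Also, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or falls below its median, by more than $x$ with probability at most $e^{-x^2/2}$.

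Fix $0<\eta<1/10$, and put $a=2/\sqrt3$. A {\it group} is the set $G$ of integers in $[r,r+r^{1-\eta})$, where $r$ is an integer. Let $\bar R_G$ be the average of $R_m$ over $G$.

\medskip\noindent{\bf Lemma 2.} {\it (i) Let $\xi$ have any centered Gaussian law with covariance at most the identity. The probability that
\[
R_m-\E R_m\le(1+\eta)\,a\sqrt{m\ln m}\qquad\text{for all }m\ge m_1
\]
tends to one as $m_1\to\infty$, uniformly in that law.

(ii) For white noise and all large $r$,}
\[
\Prob\Big(\max_{m\in G}R_m-\bar R_G<(1-3\eta)\,a\sqrt{r\ln r}\Big)\le\exp(-r^{\eta/3}).
\]

\noindent{\it Proof.} For $m\in G$ write $W_m=(R_m-\bar R_G)/\sqrt{2r/3}=[A_m]$. Distinct members of $G$ have $\gcd(m,n)\le|m-n|\le r^{1-\eta}$. So (\ref{trace}) gives $\tr\Pi_m\Pi_n=2r/3+\delta_{mn}r/3+O(r^{1-\eta})$ on $G$, and
\begin{equation}
2\tr A_mA_n=\delta_{mn}+O(r^{-\eta}),\qquad\|A_m\|\le\sqrt{3/(2r)} .
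\label{ortho}
\end{equation}

(i) Changing the covariance to $\Sigma\le1$ replaces $A$ with $\Sigma^{1/2}A\Sigma^{1/2}$, which increases neither $\tr A^2$ nor $\|A\|$. Cover the integers $m\ge m_1$ by consecutive groups, defined with a smaller parameter $\eta'$. By (\ref{tails}),
\[
W_m-\E W_m\le(1+o(1))\sqrt{2(1+\eta')\ln m},\qquad \bar R_G-\E\bar R_G\le5\sqrt{\eta'r\ln r},
\]
except with probabilities $m^{-1-\eta'}$ and $r^{-2\eta'}$, respectively. Both are summable, because $[r,2r]$ meets $O(r^{\eta'})$ groups. Taking $\eta'$ small proves (i).

(ii) Choose $q=\lfloor r^{\eta/2}\rfloor$ disjoint subsets $G_1,\dots,G_q$ of $G$, each of size at least $r^{1-2\eta}$. Let $V_j=\max_{m\in G_j}W_m$ and $V=q^{-1}\sum_jV_j$. Since $\max_GW_m\ge V$, it suffices to bound $V$ from below.

Put $t=(1-2\eta)\sqrt{2\ln r}$, $w=(\ln r)^{1/4}$, and $U_m=e^{tW_m}\mathbf 1\{|W_m-t|\le w\}$. Diagonalizing $A$ gives $\ln\E e^{t[A]}=t^2\tr A^2\,[1+O(t\|A\|)]$ when $t\|A\|$ is small. By (\ref{ortho}), for $m\ne n$,
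\[
\E U_mU_n\le(1+o(1))e^{t^2},\qquad \E U_m=(1+o(1))e^{t^2/2},\qquad \E U_m^2\le e^{t(t+w)}\E U_m .
\]
In the middle estimate, the discarded part is at most $e^{-t-w}\E e^{(t+1)W_m}+e^{t-w}\E e^{(t-1)W_m}=O(e^{t^2/2-w})$. Since $e^{t^2/2+tw}=o(|G_j|)$, Chebyshev's inequality gives $\sum_{G_j}U_m>0$, and hence $V_j\ge t-w$, with probability $1-o(1)$, uniformly in $j$. Using $V_j\ge W_m$ for any one $m\in G_j$ and the Cauchy--Schwarz inequality, we get $\E(t-w-V_j)_+=o(t)$. Hence $V\ge(1-o(1))t$ with probability tending to one.

To strengthen this, write $V=\max_A[A]$, where $A$ runs over the at most $r^q$ operators $q^{-1}\sum_jA_{m_j}$ with $m_j\in G_j$. By (\ref{ortho}), each has $\tr A^2\le1/q$ and $\|A\|\le\sqrt{3/(2r)}$. Let $\Omega$ be the set where $|A\xi|\le2/\sqrt q$ for all of them. Gaussian concentration gives $\Prob(\Omega^c)\le r^qe^{-r/(3q)}$. The identity
\[
\langle\xi,A\xi\rangle-\langle\xi',A\xi'\rangle=\langle\xi-\xi',A\xi+A\xi'\rangle
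\]
shows that $V$ is $(4/\sqrt q)$-Lipschitz on $\Omega$. Extend it from $\Omega$ to the whole space with the same constant. The extension has median at least $(1-o(1))t$, and falls below its median by more than one with probability at most $e^{-q/32}$. Thus $V\ge(1-3\eta)\sqrt{2\ln r}$, except with probability $e^{-q/32}+r^qe^{-r/(3q)}\le\exp(-r^{\eta/3})$. \hfill$\square$

\medskip
Lemma 2 says that keeping $R_m$ below zero requires a displacement of about $a\sqrt{m\ln m}$. The weights that produce it are
\begin{equation}
b_n=\frac{9a}{32}\,\frac{\sqrt{\ln n}}{n^{3/2}},\qquad\text{for which}\qquad\sum_{n\ge2}b_n\tr\Pi_m\Pi_n\simeq a\sqrt{m\ln m}\quad(m\to\infty).
\label{weights}
\end{equation}
Indeed, fix a large $B$. The bound $\tr\Pi_m\Pi_n\le\min(m,n)$ shows that the terms outside $[m/B,Bm]$ contribute $O(\sqrt{m\ln m/B})$. Inside that range the last two terms of (\ref{trace}) contribute $o(1)$, because for all $x\ge1$
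\begin{equation}
\sum_{n\le x}\gcd(m,n)^2\le x\sum_{d\mid m}d\le xm(1+\ln m).
\label{gcd}
\end{equation}
What remains is a Riemann sum, and $\int_0^\infty\Gamma(1,y)y^{-3/2}dy=32/9$. Letting $B\to\infty$ proves (\ref{weights}). The argument also shows that the sum may be restricted to $[m/B,Bm]$ with $B$ tending to infinity at any rate.

\bigskip

Combining these ingredients, we obtain the probability of the flat histogram.

\medskip\noindent{\bf Theorem.} {\it Assume (\ref{kernel}), and put
\[
z=\frac{\theta}{1+2\theta},\qquad M=(\eps_-+T^{-z})^{-2},\qquad m_\eps=T\left[\frac{2\eps_+}{(1+\theta)(2+\theta)\kappa}\right]^{1/\theta}.
\]
Let $T\to\infty$ and $\alpha\to\alpha_c$ along any sequence with $\eps\le T^{-z+o(1)}$. Then}
\begin{equation}
-\ln P_T(\alpha)\simeq I_1+I_2,\qquad I_1=\frac3{64}\ln^2M,\qquad I_2=\frac{\theta^2\,\eps_+^2\,m_\eps}{4(1+\theta)(1+2\theta)} .
\label{general}
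\end{equation}

\noindent{\it Proof.} Write $L=\ln M$ and $I=I_1+I_2$. We have $M\to\infty$, $M\le T^{2/3}$, $\eps_+\le M^{-1/2+o(1)}$, $m_\eps\le M^{1+o(1)}$, and $I=M^{o(1)}$. The errors $e^{-T^c}$ in Lemma 1 are thus negligible, and it suffices to treat $\mathcal E=\mathcal E^\pm$. Uniformly for $m\le T^{0.9}$, either barrier satisfies
\begin{equation}
\beta_m=-\frac\eps F\,m+\Big(\frac\kappa2+o(1)\Big)\frac{m^{1+\theta}}{T^\theta}+o(\sqrt m).
\label{beta}
\end{equation}
Fix a small $\eta>0$. Since $m^{1+\theta}T^{-\theta}=\sqrt m\,(\sqrt m\,T^{-z})^{1+2\theta}$, the definition of $M$ gives
\begin{equation}
\beta_m\le C\sqrt m\quad(m\le M),\qquad\beta_m\ge c\sqrt m\,\sqrt{m/M}\ge c\,m^{1/2+\eta/4}\quad(m>M^{1+\eta}).
\label{ranges}
\end{equation}

{\it Two operators.} Both bounds use a sum of two nonnegative operators, one for each term of (\ref{general}). The first is $H_1=\sum_{n\in J}b_n\Pi_n$, where $J\subset[\sqrt L,M^{1+2\eta}]$ will be chosen below. Note that
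\begin{equation}
\sum_{n\le M}b_n\,a\sqrt{n\ln n}=\frac38\sum_{n\le M}\frac{\ln n}n\simeq4I_1 .
\label{sum}
\end{equation}
Together with (\ref{weights}), this gives $\tr H_1^2\le(4+O(\eta))I_1$.

For the second, let $X$ have the law $\theta\delta_1+\theta(1-\theta)x^{\theta-1}dx$ on $(0,1]$. Direct integration gives $\E(1-s/X)_+=(1-s^\theta)_+$. By (\ref{gamma}),
\begin{equation}
\E\,\Gamma(y,X)\ge\psi(y):=y-\frac{2y^{1+\theta}}{(1+\theta)(2+\theta)},\qquad\text{with equality for }y\le1 .
\label{obstacle}
\end{equation}
If $X'$ is an independent copy, it follows that
\[
\gamma:=\E\psi(X)=\E\,\Gamma(X,X')=2\int_0^1(1-s^\theta)^2ds=\frac{4\theta^2}{(1+\theta)(1+2\theta)},\qquad 4I_2=\frac{\eps_+^2}4\,m_\eps\gamma .
\]
For $\eps>0$, the scale $m_\eps$ was chosen so that
\begin{equation}
\frac\eps2\,m-\frac\kappa2\,\frac{m^{1+\theta}}{T^\theta}=\frac\eps2\,m_\eps\,\psi(m/m_\eps).
\label{scale}
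\end{equation}

Put $H_2=0$ if $m_\eps<1$, in which case $I_2=o(1)$. Otherwise put $H_2=(\eps/2)\,\E\,\Pi_\nu$, where $\nu=1+\lceil m_\eps(X+U)\rceil$ and $U$ is independent and uniform on $[0,\eta]$. Then $\nu\le4m_\eps$, and no value of $\nu$ has probability above $1/(\eta m_\eps)$. From (\ref{gcd}) and $\sum_{n\le x}\sum_{d\mid n}d\le x^2$, the arithmetic term of (\ref{trace}) has mean $O(\eta^{-2})$ at two independent copies of $\nu$. Hence $\tr H_2^2\le(4+O(\eta))I_2+o(1)$. By (\ref{weights}), $\tr H_1H_2\le C\eps_+\sqrt{m_\eps L}=o(I)$. Altogether,
\begin{equation}
\tr(H_1+H_2)^2\le(4+O(\eta))\,I .
\label{norm}
\end{equation}

{\it Upper bound on $\Prob(\mathcal E)$.} Form consecutive groups starting at $\lceil M^\eta\rceil$, and let $J$ be the union of those contained in $[1,M]$. In $H_1$, replace $b_n$ on each group by its value at the left endpoint. This changes the weights by factors $1+o(1)$, so (\ref{norm}) still holds, all the traces being nonnegative.

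Discard the event that some group exhibits the deviation of Lemma 2(ii). Its probability is at most $M\exp(-M^{\eta^2/3})=o(e^{-I})$. On the rest of $\mathcal E$, Eq.~(\ref{ranges}) forces
\[
\bar R_G\le-(1-4\eta)\,a\sqrt{r\ln r}
\]
for every group, and so $[H_1]\le-(4-O(\eta))I_1$ by (\ref{sum}). If $m_\eps\ge1$, then on $\mathcal E$ Eqs.~(\ref{beta}) and (\ref{scale}) give
\[
[H_2]\le\frac\eps2\,\E\beta_\nu=-\frac{\eps^2}4m_\eps\,[\gamma+O(\eta)]+o(1+I_2).
\]
In either case $[H_1+H_2]\le-(4-O(\eta))I$. The second inequality in (\ref{tails}) and Eq.~(\ref{norm}) now give $\Prob(\mathcal E)\le\exp[-(1-O(\eta))I]$.

{\it Lower bound on $\Prob(\mathcal E)$.} Take $J=[\sqrt L,M^{1+2\eta}]$ and $H=(1+3\eta)(H_1+H_2)$. Then $\|H\|\to0$. Let $\mathbb Q$ be the centered Gaussian law with covariance $1-H$. Its entropy relative to white noise is
\begin{equation}
\mathcal H=-\tfrac12\tr\{H+\ln(1-H)\}=\big(\tfrac14+o(1)\big)\tr H^2\le(1+O(\eta))\,I .
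\label{entropy}
\end{equation}
Under $\mathbb Q$ the mean of $R_m$ is $-\tr H\Pi_m$. By Lemma 2(i), with $\mathbb Q$-probability tending to one,
\begin{equation}
R_m\le-\tr H\Pi_m+(1+\eta)\,a\sqrt{m\ln m}\qquad\text{for all }m>L .
\label{envelope}
\end{equation}

We claim that the right side is at most $\beta_m$. For $m>M^{1+\eta}$ this follows from (\ref{ranges}). For $L<m\le M^{1+\eta}$, Eq.~(\ref{weights}) gives $(1+3\eta)\tr H_1\Pi_m\ge(1+2\eta)a\sqrt{m\ln m}$, so it is enough to show that
\begin{equation}
(1+3\eta)\tr H_2\Pi_m\ge-\beta_m-o(\sqrt m).
\label{cover}
\end{equation}
This is immediate from (\ref{beta}) if $\eps\le0$. If $\eps>0$, put $y=m/m_\eps$. By (\ref{trace}) and the monotonicity of $\Gamma$,
\[
\tr H_2\Pi_m\ge\frac\eps2\,[\,m_\eps\E\,\Gamma(y,X)-1\,],
\]
which also holds when $m_\eps<1$, because $\Gamma(y,X)\le1$. Now (\ref{cover}) follows from (\ref{beta}), (\ref{obstacle}), (\ref{scale}), and $\eps/F\le\eps/2$. The $o(1)$ next to $\kappa$ matters only for bounded $y$, where it is absorbed by the factor $1+3\eta$, since $\E\,\Gamma(y,X)\ge c\min(y,1)$.

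Thus the event $\mathcal E'$ that $R_m\le\beta_m$ for $L<m\le T^{0.9}$ has $\mathbb Q(\mathcal E')\to1$. The entropy inequality $\mathbb Q(\mathcal E')\ln[1/\Prob(\mathcal E')]\le\mathcal H+\ln2$ gives $\Prob(\mathcal E')\ge\exp[-(1+O(\eta))I]$.

For $2\le m\le L$ we have $\beta_m\ge-\sqrt m/10$, and the central limit theorem shows that $\inf_{m\ge2}\Prob(R_m\le-\sqrt m/10)>0$. All the sets $\{R_m\le\beta_m\}$ are closed, convex, and symmetric under $\xi\to-\xi$. Royen's Gaussian correlation inequality~\cite{Royen14} states that $\Prob(\mathcal A\cap\mathcal B)\ge\Prob(\mathcal A)\Prob(\mathcal B)$ for any two such sets. Hence $\Prob(\mathcal E)\ge c^L\,\Prob(\mathcal E')$, and $L=o(I)$. Letting $\eta\to0$ in the two bounds completes the proof. \hfill$\square$

\medskip
For $\theta=1$ we have $I_2=\eps_+^3T/(72\kappa)$, which gives Eq.~(\ref{main}). Its second term becomes comparable to the first when $\alpha-\alpha_c$ is of order $T^{-1/3}(\ln T)^{2/3}$. At the critical point itself,
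\begin{equation}
-\ln P_T(\alpha_c)\simeq\frac3{16}\Big(\frac{\theta}{1+2\theta}\Big)^2\ln^2T .
\end{equation}
The coefficient is $1/48$ for every profile of finite mean, including the exponential, alpha, and power-law profiles simulated in Ref.~\cite{Onaga14}.

For fixed $\alpha<\alpha_c$, the barriers (\ref{barrier}) converge for each $m$ and exceed $cm$ once $T$ is large. By Lemma 2(i), the conditions with large $m$ then hold with probability uniformly close to one. Each $R_m$ has a continuous law, so Lemma 1 gives
\begin{equation}
p(\alpha):=\lim_{T\to\infty}P_T(\alpha)=\Prob\big(R_m\le[2(1-\alpha)^2-1](m-1)\ \text{ for all }m\ge2\big).
\end{equation}
This nonincreasing function depends neither on the base rate nor on the profile. The condition $m=2$ alone gives $p(\alpha)\le\Prob(\chi_1^2\le2)<0.85$. The theorem holds along arbitrary sequences, so we may let $T\to\infty$ first and obtain
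\begin{equation}
p(\alpha)=\exp\Big[-\Big(\frac3{16}+o(1)\Big)\ln^2(\alpha_c-\alpha)\Big]\qquad(\alpha\uparrow\alpha_c).
\label{essential}
\end{equation}
In particular, $p(\alpha)>0$ for every $\alpha<\alpha_c$.

\bigskip

Finally, consider a fixed finite number of agents, with fixed positive base rates, a nonnegative excitability matrix $\bm\alpha$, and a common profile satisfying (\ref{kernel}). Let $\bm C=(1-\bm\alpha)^{-1}$, and let $\bm\Lambda$ be the diagonal matrix of mean rates. The criterion of Ref.~\cite{Onaga14} for agent $i$ is $F_i>2$, where $F_i=(\bm C\bm\Lambda\bm C^{\mathsf T}\bm\Lambda^{-1})_{ii}$.

Suppose that $\bm\alpha$ tends to a matrix with spectral radius below one and $F_i=2$. Then {\it the theorem holds for the histogram of agent $i$, with $\eps=F_i-2\le T^{-z+o(1)}$, and with $\alpha_c^{j+k}$ in (\ref{kappa}) replaced by the limit of}
\[
c_{jk}=\big(\bm\alpha^j\bm\Lambda(\bm\alpha^{\mathsf T})^k\big)_{ii}\big/\Lambda_{ii}.
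\]
Indeed, the multivariate spectrum~\cite{Hawkes71} gives (\ref{mu}) with coefficients $c_{jk}$. They decay geometrically, uniformly near the limiting matrix, with $c_{00}=1$ and sum $F_i\to2$. So $\kappa>0$, and all the properties of $D$ persist. The events of agent $i$ again form a Poisson cluster process, and the size $Y$ of a whole multitype tree has a uniform exponential moment. In Lemma 1 we let $N$ and $N'$ count only the events of agent $i$, and keep $Y$ in the upper bounds. The variance of $N'$ per unit time is $\Lambda_{ii}F_i$, as one sees by applying (\ref{collapse}) to one long bin. Nothing else in the proof refers to the process.

\bigskip

In summary, the threshold $1-1/\sqrt2$ is where a single long record loses its last chance of being declared flat. That chance falls faster than any power as the threshold is approached, so slightly below $\alpha_c$ almost every long record appears bursty, although the flat histogram is still optimal on average. The constant $3/16$ comes from the overlaps (\ref{trace}) of equal bins and contains no information on the excitation profile. The results give only the leading order of $\ln P_T$, with no rate of convergence. They do not cover a fixed $\alpha>\alpha_c$, costs averaged over shifted grids, or other rate estimators.

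\end{document}
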